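# A Short Proof of the Braverman–Moitra Lower Bound for Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Braverman and Moitra that an extended formulation approximating clique within a factor $s+1$ has size $2^{\Omega(n/(s+1))}$. As in their work, a single formulation must serve all graphs whose vertices lie in $[n]$. We also prove the underlying nonnegative rank bound for shifted unique disjointness, for every shift $s\ge 0$. The proof follows the entropy of one probability vector while $n$ bits are filled in, and its only estimate is $\ln t\le t-1$. The simplest earlier proof we know, due to Braun and Pokutta, goes through conditional mutual information, Hellinger distance and a cut-and-paste lemma. Here a three-line calculation and a telescoping sum take their place.

## 1 Introduction

### 1.1 Background

An extended formulation describes a polyhedron as the projection of another one, which may need far fewer inequalities. Yannakakis [12] showed that the number of inequalities needed is governed by a matrix parameter. This is the *nonnegative rank* $rank^+(M)$, the least number of nonnegative rank-one matrices with sum $M$. Fiorini et al [5] used it to rule out small exact formulations of the correlation and traveling salesman polytopes.

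Braun et al [2] extended the method to approximations. For clique, they reduced the problem to the following matrices. Let $s\ge0$ be real. A nonnegative matrix $M$ indexed by $a,b\in\{0,1\}^n$ is an *$s$-shift of unique disjointness* if

$$M_{a,b}=s+1-a^Tb\qquad\text{whenever } a^Tb\in\{0,1\}.$$

Its other entries are arbitrary. Braun et al obtained superpolynomial bounds for shifts up to $n^{1/2-\epsilon}$. Braverman and Moitra [4] then proved $rank^+(M)\ge 2^{\Omega(n/(s+1))}$. This reaches the factor $n^{1-\epsilon}$ of Håstad's hardness theorem [8], with no complexity assumption. More recently, Pelleriti and Pokutta [10] have obtained exponential bounds at every constant factor even when the graph is fixed and only its vertex weights vary.

### 1.2 Nonnegative Rank and Entropy

The prescribed entries of $M$ differ by a relative gap of only $\delta=1/(s+1)$. The known proofs can be compared by how they answer the following question.

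**Question 1.1.** *Why should each coordinate contribute $\Omega(\delta)$ to the logarithm of the nonnegative rank?*

- [4]: A factorization gives a way to sample disjoint pairs, and each coordinate causes an entropy deficit. The deficit is estimated with a sampling tree, a case analysis of $2\times2$ matrices and a separate bound on the number of biased coordinates.
- [3]: Braun and Pokutta bound the rank through common information, which they split into one conditional mutual information for each coordinate. They bound each of these by two squared Hellinger distances, combine the two by the Cauchy–Schwarz and triangle inequalities, and apply a cut-and-paste lemma for factorizations.
- [6]: Göös and Watson, working with protocols, amplify the gap to a constant. For matrices this amounts to taking an entrywise power. The remaining work is done by Razborov's corruption lemma [11].
- [this work]: Replacing an average over one input bit by a random value of that bit lowers the expected entropy of the terms of the factorization by at least $\delta/16$. This follows from rewriting a single product inside a logarithm.

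For $s=0$ there is also the short counting proof of Kaibel and Weltge [9]. It uses the zero entries of $M$, so it does not apply to positive shifts.

We prove the following explicit forms of Theorems 4.12 and 1.2 of [4].

**Theorem 1.2.** *For every $s\geq 0$, every $s$-shift $M$ of unique disjointness on $n$ bits satisfies*
$$rank^+(M)\ \ge\ e^{n/(16(s+1))}.$$

**Theorem 1.3.** *For every $s\ge0$, an extended formulation that approximates clique within a factor $s+1$ on all graphs with vertex set contained in $[n]$ (Definition 2.1) has size at least $e^{n/(16(s+1))}-1$.*

In particular, a factor $O(n^{1-\epsilon})$ requires size $2^{\Omega(n^\epsilon)}$. Our contribution is the proof. The bound $2^{n/(8(s+1))}$ of [3] has a slightly better constant in the exponent.

### 1.3 The One-Bit Problem

We pass from one coordinate to $n$ coordinates by a telescoping sum. This is the direct sum argument of Bar-Yossef et al [1], with their input distribution, written as a rounding process. Applying entropy to the terms of a factorization is the idea of [4], and the two were combined in [3]. The main simplification lies in the treatment of a single coordinate.

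Let $p_{uv}$ be the vector of terms of the factorization when the two bits in that coordinate are $u$ and $v$. Each term has rank one, so $p_{10}\,p_{01}=p_{00}\,p_{11}$ entrywise. Taking square roots of this identity leads to Hellinger distance and cut-and-paste. Gronemeier [7, Lemma 3.8] instead took logarithms, in his work on multiparty disjointness. The quantities that result are unbounded, and he needs a truncation and a case analysis to compare them with information.

We also take logarithms, but we first replace the bit $1$ by the *average* of $0$ and $1$, denoted $*$. The identity becomes

$$p_{*0}\,p_{0*}=p_{00}\,p_{**}.$$

The logarithms of $p_{*0}$ and $p_{0*}$ are exactly those that occur in the entropy before the bit is filled in, so no comparison is needed. Moreover, $p_{**}$ falls short of being a probability vector by $\delta/4$, and this missing mass enters the bound linearly. We have not seen this use of the midpoint in earlier work.

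Section 2 recalls why Theorem 1.2 implies Theorem 1.3. Sections 3 and 4 contain the whole proof of Theorem 1.2. Section 5 uses the same argument to recover the communication bound for disjointness from [4].

## 2 From Clique to Nonnegative Rank

The model and the reduction in this section are those of [2], building on [5, 12], and they are the ones used in [4].

For a graph $G$ with $V(G)\subseteq[n]$, define an $n\times n$ matrix $w(G)$ as follows. Its $(j,j)$ entry is $1$ if $j\in V(G)$. Its $(j,k)$ entry is $-1$ if $j$ and $k$ are distinct nonadjacent vertices of $G$. All other entries are $0$. The maximum of $\langle w(G),bb^T\rangle$ over $b\in\{0,1\}^n$ is the clique number $\omega(G)$.

**Definition 2.1.** An *extended formulation of size $m$* is a polyhedron $L$ of pairs $(X,z)$, where $X\in\mathbb R^{n\times n}$ and $z$ is a vector of auxiliary variables, defined by linear equations and $m$ affine inequalities $\ell_1\ge0,\dots,\ell_m\ge0$. It *approximates clique within a factor $s+1$* if:

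- for each $b\in\{0,1\}^n$ it contains a point $(bb^T,z_b)$, and
- for each graph $G$ with $V(G)\subseteq[n]$, we have $\langle w(G),X\rangle\le(s+1)\,\omega(G)$ throughout $L$.

**Lemma 2.2** ([2])**.** *If such a formulation has size $m$, then some $s$-shift of unique disjointness has nonnegative rank at most $m+1$.*

*Proof.* For $a\in\{0,1\}^n$, the edgeless graph on the support of $a$ has clique number at most $1$ and objective $w_a=2\,diag(a)-aa^T$. Hence $s+1-\langle w_a,X\rangle$ is nonnegative on $L$. By Farkas' lemma, it agrees on $L$ with $\lambda_0(a)+\sum_{i=1}^m\lambda_i(a)\ell_i$ for some $\lambda_0(a),\dots,\lambda_m(a)\ge0$. Evaluating at $(bb^T,z_b)$ gives

$$s+(1-a^Tb)^2=\lambda_0(a)+\sum_{i=1}^m\lambda_i(a)\,\ell_i(bb^T,z_b).$$

The left side is an $s$-shift of unique disjointness. The right side is a sum of $m+1$ nonnegative matrices of rank at most one. $\square$

So Theorem 1.3 follows from Theorem 1.2.

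The additive $1$ is harmless even for very large $s$. The matrix above is nonsingular on the rows and columns $0,e_1,\dots,e_n$, so $m\ge n$. For $n\ge2$ this gives $m^2\ge m+1$, and therefore $m\ge e^{n/(32(s+1))}$.

## 3 A Rounding Argument for Nonnegative Rank

Let $0<\delta\le1$, and let $f_1,\dots,f_r,g_1,\dots,g_r$ be nonnegative functions on $\{0,1\}^n$ such that

$$\sum_{i=1}^r f_i(a)g_i(b)=1-\delta\,a^Tb\qquad\text{whenever }a^Tb\in\{0,1\}.\tag{1}$$

We will show that $\ln r\ge\delta n/16$. Applied to a factorization of $M/(s+1)$, with $\delta=1/(s+1)$, this is Theorem 1.2.

**Definition 3.1.** A *completion* of $x\in\{0,1,*\}^n$ is a string obtained by replacing each star with a bit. Let $f_i(x)$ be the average of $f_i$ over the completions of $x$, and extend $g_i$ in the same way. Put

$$p(x,y)=\big(f_1(x)g_1(y),\ \dots,\ f_r(x)g_r(y)\big).$$

Call $x$ and $y$ *disjoint* if in each coordinate at least one of them is $0$.

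The vector $p(x,y)$ is the average of $p(a,b)$ over all completions $a$ of $x$ and $b$ of $y$. So by (1) it is a probability vector whenever $x$ and $y$ are disjoint. Recall that the entropy $H(p)=\sum_i p_i\ln(1/p_i)$ of a probability vector of length $r$ lies between $0$ and $\ln r$. The next section proves the following lemma.

**Lemma 3.2** (Main)**.** *Fix a coordinate $j$, and fix $x$ and $y$ outside $j$ so that they are disjoint there. Write $p_{uv}$ for $p(x,y)$ with $(x_j,y_j)=(u,v)$. Then*

$$\tfrac12H(p_{*0})+\tfrac12H(p_{0*})\ \ge\ \tfrac12H(p_{00})+\tfrac14H(p_{10})+\tfrac14H(p_{01})+\frac{\delta}{16}.$$

*Proof of Theorem 1.2.* Set each pair $(x_j,y_j)$ to $(*,0)$ or $(0,*)$, uniformly and independently. Then, for $j=1,\dots,n$, replace the star in coordinate $j$ by a fresh random bit. The strings are disjoint at all times. Let $h_j$ be the expectation of $H(p(x,y))$ after $j$ steps.

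Consider step $j$, and condition on the current values of all other coordinates. Before the step, $(x_j,y_j)$ is $(*,0)$ or $(0,*)$ with probability $\frac12$ each. After it, $(x_j,y_j)$ is $(0,0)$, $(1,0)$ or $(0,1)$ with probabilities $\frac12,\frac14,\frac14$. Lemma 3.2 therefore gives $h_{j-1}-h_j\ge\delta/16$. Summing over $j$,

$$h_0-h_n\ \ge\ \frac{\delta n}{16}.\tag{2}$$

Since $h_0\le\ln r$ and $h_n\ge0$, the theorem follows. $\square$

## 4 The Entropy Lost in One Step

We use Gibbs' inequality, without normalizing the second vector. Sums in this section run over the index $i\in[r]$, which we suppress. A term $p\ln(\cdot)$ with $p=0$ is omitted.

**Fact 4.1.** *If $p$ is a probability vector and $q\geq0$ is positive wherever $p$ is, then*
$$\sum p\ln\frac1q\ \ge\ H(p)+1-\sum q.$$

*Proof.* Since $\ln t\le t-1$, we have $\sum p\ln(q/p)\le\sum q-1$. $\square$

*Proof of Lemma 3.2.* Definition 3.1 gives the entrywise identities

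$$2p_{*0}=p_{00}+p_{10},\qquad 2p_{0*}=p_{00}+p_{01},\qquad p_{*0}\,p_{0*}=p_{00}\,p_{**}.$$

The third holds because both sides are products of the same two values of $f_i$ and the same two values of $g_i$.

All vectors here except $p_{**}$ come from disjoint strings, so they sum to $1$. When $(x_j,y_j)=(*,*)$, random completions of $x$ and $y$ intersect at $j$ with probability $\frac14$, and they never intersect elsewhere. By (1), then, $\sum p_{**}=1-\delta/4$. Hence

$$\begin{aligned}
2H(p_{*0})+2H(p_{0*})
&=\sum p_{10}\ln\frac1{p_{*0}}+\sum p_{01}\ln\frac1{p_{0*}}+\sum p_{00}\ln\frac1{p_{*0}\,p_{0*}}\\
&=\sum p_{10}\ln\frac1{p_{*0}}+\sum p_{01}\ln\frac1{p_{0*}}+H(p_{00})+\sum p_{00}\ln\frac1{p_{**}}\\
&\ge H(p_{10})+H(p_{01})+2H(p_{00})+\frac\delta4 .
\end{aligned}$$

The last line applies Fact 4.1 to each of the three sums. Every logarithm is finite, because $p_{*0}\ge p_{10}/2$, $p_{0*}\ge p_{01}/2$, and each of $p_{*0},p_{0*},p_{**}$ is at least $p_{00}/4$. Dividing by $4$ proves the lemma. $\square$

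This completes the proofs of Theorems 1.2 and 1.3.

## 5 A Lower Bound for Disjointness

Braverman and Moitra also showed that solving disjointness with advantage $\epsilon$ takes $\Omega(\epsilon n)$ bits of communication. This follows from (2) once the protocol has been symmetrized, a step that they also use (see [6] for another proof). Protocols may toss finitely many fair coins, public or private, and the transcript determines the output.

**Corollary 5.1.** *Let $\epsilon>0$. If a protocol for disjointness on $3n$ bits communicates at most $c$ bits and is correct with probability at least $\frac12+\epsilon$ on every input, then $c\ge\epsilon n/8-1$.*

*Proof.* Given $a,b\in\{0,1\}^n$, the players form the $3n$-bit strings $(a,\mathbf 1-a,\mathbf 0)$ and $(b,\mathbf 0,\mathbf 1-b)$. Both have weight $n$, and their inner product is $a^Tb$. The players apply a public random permutation to the coordinates and run the protocol. The probability of the answer "disjoint" now depends only on $a^Tb$. It equals some $\alpha\ge\frac12+\epsilon$ when $a^Tb=0$, and some $\beta\le\frac12-\epsilon$ when $a^Tb=1$.

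Let the public randomness, including the permutation, take $N$ equally likely values. The joint probability of one such value and one transcript is at most $1/N$. It is also a nonnegative function of $a$ times a nonnegative function of $b$. Sum these probabilities over the outcomes with answer "disjoint" and divide by $\alpha$. This gives (1) with $r\le2^cN$ and $\delta=1-\beta/\alpha\ge2\epsilon$, and every term is at most $2/N$.

Thus $h_0\le\ln(2^cN)$ and $h_n\ge\ln(N/2)$. By (2), $(c+1)\ln2\ge\epsilon n/8$. $\square$
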